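\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathbf{L}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sg}[2]{\{{}^{#1\!}/#2\}}
\newcommand{\lay}[2]{\langle #1,#2\rangle}
\newcommand{\act}{\mathbin{\bullet}}

\begin{document}

\title{Limits of decidability in rational fuzzy attribute logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine how hard entailment from finite theories can be in Vychodil's
  rational fuzzy attribute logic when the left-continuous t-norm and its
  residuum map rationals to rationals in polynomial time. If the residuum is
  continuous in its second argument, entailment is always decidable, but every
  decidable set reduces to it in polynomial time for a suitable t-norm. If only
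  Pavelka-style completeness is assumed, the sets obtained in this way are
  exactly the computably enumerable ones, and provability degrees may be
  noncomputable. With neither assumption, they are exactly the $\Pi^1_1$ sets.
  The lower bounds use specially constructed discontinuous t-norms and one
  fixed rule with one propositional variable.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the cost of reasoning with rules such as
\begin{quote}
  if $p$ is true at least to degree $11/18$, \\
  then $p$ is true at least to degree $2/3$.
\end{quote}
Rules of this kind, in general with several variables on each side, are the
formulas of the rational fuzzy attribute logic (RFAL) of
Vychodil~\cite{Vy}. Their meaning is given by a left-continuous t-norm.
A partly satisfied antecedent forces the consequent to be partly satisfied,
so the rule above may raise the value of $p$ a little, and then raise it again.
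To decide an entailment, one has to find out where this process ends.

There are two main theorems in~\cite{Vy}. The first says that a simple
finitary calculus is complete in the style of Pavelka~\cite{Pav} whenever the
operations preserve rationals and the residuum is continuous in its second
argument. The second concerns only the \L ukasiewicz and product t-norms.
It says that for finite theories the provability degrees are rational,
attained by proofs, and computable. We ask how far the second theorem extends,
and whether it can be accompanied by a time bound once the operations
themselves are easy to compute.

We give matching upper and lower bounds. The second theorem extends to all
t-norms with computable operations that satisfy the hypothesis of the first.
However, no computable time bound covers this class, even for polynomial-time
operations and the single rule displayed above. If the hypothesis of the
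completeness theorem is replaced by its conclusion, the consequences of the
same rule may be undecidable. If it is dropped, they may form
a $\Pi^1_1$-complete set, and then no effective calculus is complete.

The closest earlier negative result is the example in~\cite{Vy} showing that
this particular calculus is incomplete for the G\"odel t-norm. That example
uses an infinite theory. Calculi for arbitrary structures of degrees use
infinitary rules~\cite{KuVy}. The idea of making a logic with rational
constants hard by writing a set of integers into the t-norm goes back to
H\'ajek~\cite{Haj06}, who worked with continuous t-norms and the full
propositional language. In our setting the operations take polynomial time,
so the hardness has to come from iterating the rule. Undecidability is also
known for Horn-like fuzzy description logics~\cite{BCP}, whose language has
quantifiers. Our t-norms arise by replacing elements of an ordered monoid by
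intervals, a standard technique, cf.~\cite{Haj02,JeMo,Vet}. The trees that we
encode in them are classical tools of computability theory~\cite{Rog}.

Section~\ref{sec:prelim} recalls RFAL. The results are stated in
Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:four} gives a version of the lower bounds that does not depend
on the way rational degrees are written.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\LL$ is the residuated lattice on $[0,1]$ given by
a left-continuous t-norm $\otimes$ and its residuum $\rightarrow$, so that
$a\otimes b\le c$ iff $b\le a\rightarrow c$. When we speak of RFAL over $\LL$,
we assume as in~\cite{Vy} that both operations map rationals to rationals.
We call $\LL$ \emph{effective} if their restrictions to the rationals are
computable, and \emph{feasible} if they are computable in polynomial time.
Rationals are written as reduced fractions in binary.

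The hypothesis of the completeness theorem of~\cite{Vy} is that
\begin{align}
  \textstyle a\rightarrow\bigvee_{i\in I} b_i=\bigvee_{i\in I}(a\rightarrow b_i)
  \tag{C}\label{C}
\end{align}
for all $a,b_i\in[0,1]$ and non-empty $I$. Equivalently, $\rightarrow$ is
continuous in its second argument.

An \emph{evaluation} is a map from a denumerable set of propositional variables
to $[0,1]$. Inclusion, union, and multiples $c\otimes A$ of such maps are defined
pointwise, and $S(A,e)=\bigwedge_p(A(p)\rightarrow e(p))$. We write $\sg{a}{p}$
for the map with value $a$ at $p$ and $0$ elsewhere. A \emph{formula} is an
expression $A\Rightarrow B$, where $A$ and $B$ have finite support and rational
values. Its degree of truth under $e$ is $S(A,e)\rightarrow S(B,e)$. Thus $e$ is
a \emph{model} of a theory $\Sigma$ iff $S(E,e)\otimes F\subseteq e$ for all
$E\Rightarrow F\in\Sigma$.

The degree $\|A\Rightarrow B\|_\Sigma$ is the infimum of the degrees of truth of
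$A\Rightarrow B$ in the models of $\Sigma$. We write $\Sigma\models A\Rightarrow B$
if it equals $1$. There is a least model $[A]_\Sigma$ containing $A$, and
by~\cite[Theorem 3.11]{BeVy},
\begin{align}
  \|A\Rightarrow B\|_\Sigma=S(B,[A]_\Sigma). \label{eq:least}
\end{align}
By induction, $[A]_\Sigma$ contains the evaluations
\begin{align*}
  A^0=A,\qquad
  A^{n+1}=A^n\cup\textstyle\bigcup\{S(E,A^n)\otimes F;\ E\Rightarrow F\in\Sigma\}.
\end{align*}

The calculus of RFAL has the axioms $A\cup B\Rightarrow B$ and two rules. One
derives $A\cup C\Rightarrow D$ from $A\Rightarrow B$ and $B\cup C\Rightarrow D$.
The other derives $c\otimes A\Rightarrow c\otimes B$ from $A\Rightarrow B$ for
rational $c$. The provability degree $|A\Rightarrow B|_\Sigma$ is the supremum of
the rational $c$ with $\Sigma\vdash A\Rightarrow c\otimes B$. By soundness, it is
at most $\|A\Rightarrow B\|_\Sigma$. We call $\LL$ \emph{Pavelka complete} if the
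two degrees agree for all formulas and all theories, finite or not.

We use the following derived rules, see~\cite[Section 4]{Vy}. The set
\begin{align*}
  \mathcal{P}_A=\{C;\ \Sigma\vdash A\Rightarrow C\}
\end{align*}
contains $A$ and is closed under finite unions and rational subsets.
If $C\in\mathcal{P}_A$ and $E\Rightarrow F\in\Sigma$, then
$S(E,C)\otimes F\in\mathcal{P}_A$. In particular, $A^n\in\mathcal{P}_A$ when
$\Sigma$ is finite.

We abbreviate ``computably enumerable'' to c.e. A set $X$ of integers is $\Pi^1_1$
if it is defined by an arithmetical formula preceded by universal set
quantifiers. By Kleene's normal form~\cite{Rog}, this holds iff there is an oracle
machine such that $X$ consists of the inputs on which it halts for every
infinite sequence of natural numbers given as the oracle.

\section{Complexity of entailment}\label{sec:results}
Let $\Ent(\LL)$ be the set of pairs $(\Sigma,A\Rightarrow B)$ such that $\Sigma$ is
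finite and $\Sigma\models A\Rightarrow B$ over $\LL$. Consider the formulas
\begin{align*}
  \rho&\colon\quad \sg{11/18}{p}\Rightarrow\sg{2/3}{p},\\
  \varphi_n&\colon\quad \sg{1/(3n+3)}{p}\Rightarrow\sg{1/(3n)}{p}\qquad(n\ge2).
\end{align*}
We say that $\LL$ \emph{represents} the set $\{n\ge2;\ \{\rho\}\models\varphi_n\}$.
This set reduces to $\Ent(\LL)$ in polynomial time, with $n$ written in binary.
Our main result describes the sets that can be represented.

\begin{theorem}\label{th:main}
  Let $X\subseteq\{2,3,\ldots\}$.
  \begin{itemize}
  \item[\rm(i)] $X$ is represented by a feasible $\LL$ satisfying~\eqref{C}
    iff $X$ is decidable.
  \item[\rm(ii)] $X$ is represented by a feasible Pavelka complete $\LL$
    iff $X$ is c.e.
  \item[\rm(iii)] $X$ is represented by a feasible $\LL$ iff $X$ is $\Pi^1_1$.
  \end{itemize}
\end{theorem}

The ``only if'' parts follow from upper bounds that hold for all finite theories.
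The first of them extends the decidability theorem of~\cite{Vy}.

\begin{theorem}\label{th:upper}
  Let $\Sigma$ range over finite theories.
  \begin{itemize}
  \item[\rm(i)] If\/ $\LL$ satisfies~\eqref{C}, then $[A]_\Sigma=A^n$ for some $n$,
    the degree $c=|A\Rightarrow B|_\Sigma$ is rational, and
    $\Sigma\vdash A\Rightarrow c\otimes B$. If\/ $\LL$ is also effective, then
    $c$ can be computed from $\Sigma,A,B$, and $\Ent(\LL)$ is decidable.
  \item[\rm(ii)] If\/ $\LL$ is Pavelka complete, then $\Sigma\models A\Rightarrow B$
    iff $\Sigma\vdash A\Rightarrow B$. If\/ $\LL$ is also effective, then
    $\Ent(\LL)$ is c.e.
  \item[\rm(iii)] If\/ $\LL$ is effective, then $\Ent(\LL)$ is $\Pi^1_1$.
  \end{itemize}
\end{theorem}

The construction behind Theorem~\ref{th:main} yields the following examples.

\begin{theorem}\label{th:examples}\leavevmode
  \begin{itemize}
  \item[\rm(i)] For every computable function $T$, there is a feasible $\LL$
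    satisfying~\eqref{C} for which no algorithm decides
    $\{\rho\}\models\varphi_n$ in $O(T(n))$ steps.
  \item[\rm(ii)] There is a feasible Pavelka complete $\LL$ for which the formulas
    provable from $\{\rho\}$ form a complete c.e.\ set, and some degree
    $|A\Rightarrow B|_{\{\rho\}}$ is a noncomputable real number.
  \item[\rm(iii)] There is a feasible $\LL$ for which the formulas entailed by
    $\{\rho\}$ form a $\Pi^1_1$-complete set. Over this $\LL$, no calculus with
    c.e.\ provability is sound and complete in Pavelka style, even for the
    theory $\{\rho\}$.
  \end{itemize}
\end{theorem}

\begin{remark}
  (a) Pavelka completeness amounts to~\eqref{C} for rational $a$, see
  Lemmas~\ref{le:cancel} and~\ref{le:pavelka}. What separates the first two
  cases is therefore the behavior of irrational degrees, although these never
  occur in a formula or a proof.

  (b) Theorem~\ref{th:upper}(i) applies, for instance, to the strictly monotone
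  left-continuous t-norm of Smutn\'a~\cite{Smu}. Write a non-zero degree in binary
  with infinitely many ones, and list the number of zeros immediately before
  each one. The t-norm adds these sequences. Its residuum subtracts them up to
  the first negative entry and has zeros from there on. Rationals correspond
  to eventually periodic sequences, so the structure is effective.

  (c) The t-norms in our lower bounds depend on $X$ and are discontinuous.
  We claim no lower bound for the \L ukasiewicz or product t-norm.
\end{remark}

\section{Proofs and Notes}\label{sec:proofs}
We begin with the upper bounds. Call a degree $a$ \emph{cancellable} if
$a\otimes x=a\otimes y>0$ implies $x=y$. For such $a$,
\begin{align}
  a\rightarrow(a\otimes x)=x\quad\text{whenever } a\otimes x>0. \label{eq:cancel}
\end{align}
T-norms for which all degrees are cancellable are known as weakly
cancellative~\cite{MNH}. The link between cancellation and continuity of
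residua is also known, cf.~\cite{Jay}. We need it for one degree at a time.

\begin{lemma}\label{le:cancel}
  A degree $a$ satisfies~\eqref{C} for all non-empty families iff it is cancellable.
\end{lemma}
\begin{proof}
  Let $a$ be cancellable, $b=\bigvee_i b_i$, and $z<a\rightarrow b$. Either
  $a\otimes z=0$ or $a\otimes z<a\otimes(a\rightarrow b)\le b$. In both cases
  $z\le a\rightarrow b_i$ for some $i$, which gives the non-trivial inequality
  in~\eqref{C}. Conversely, let $x<y$ and $a\otimes x=a\otimes y=w>0$.
  Then~\eqref{C} fails, because
  \begin{align}
    a\rightarrow w\ge y\qquad\text{and}\qquad a\rightarrow v<x\text{ for all }v<w.
    \label{eq:jump}
  \end{align}
\end{proof}

The next lemma isolates what is used in the completeness proof and in the
G\"odel example of~\cite{Vy}.

\begin{lemma}\label{le:pavelka}
  $\LL$ is Pavelka complete iff all rational degrees are cancellable.
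  In that case, $[A]_\Sigma=\bigcup_n A^n$.
\end{lemma}
\begin{proof}
  Suppose that~\eqref{eq:jump} holds for a rational $a$, with $x<y$ and $w>0$.
  Let $\Sigma$ consist of $\sg{a}{p}\Rightarrow\sg{1}{q}$ and the formulas
  $\emptyset\Rightarrow\sg{v}{p}$ for rational $v<w$. Every model of $\Sigma$ has
  $e(q)\ge y$, whereas every finite part of $\Sigma$ has a model with $e(q)<x$.
  Hence $\emptyset\Rightarrow\sg{1}{q}$ is entailed to degree at least $y$ and
  provable to degree at most $x$.

  Now let all rational degrees be cancellable. Finite minima commute with
  directed suprema, so Lemma~\ref{le:cancel} gives
  $S(E,\bigcup\mathcal{D})=\bigvee_{C\in\mathcal{D}}S(E,C)$ for finite rational $E$
  and directed $\mathcal{D}$. Thus $\bigcup\mathcal{D}$ is a model as soon as it
  contains $S(E,C)\otimes F$ for all $C\in\mathcal{D}$ and
  $E\Rightarrow F\in\Sigma$. Taking $\mathcal{D}=\{A^n;\ n\ge0\}$, we get
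  $[A]_\Sigma=\bigcup_nA^n$. Taking $\mathcal{D}=\mathcal{P}_A$, we get
  \[
    \textstyle\|A\Rightarrow B\|_\Sigma\le S(B,\bigcup\mathcal{P}_A)
    =\bigvee_{C\in\mathcal{P}_A}S(B,C)\le|A\Rightarrow B|_\Sigma,
  \]
  where the last step uses $S(B,C)\otimes B\subseteq C$.
\end{proof}

\begin{lemma}\label{le:limit}
  Let all rational degrees be cancellable, let $\Sigma$ be finite, and put
  $e=[A]_\Sigma$ and $U=\{p;\ A^n(p)<e(p)\text{ for all }n\}$.
  Then no degree $e(p)$ with $p\in U$ is cancellable.
\end{lemma}
\begin{proof}
  The set $U$ is finite, since only variables of $\Sigma$ change their values.
  By left-continuity, there is $c<1$ such that for all $q\in U$ and
  $E\Rightarrow F\in\Sigma$,
  \begin{align}
    &c\otimes e(q)>A(q), \label{eq:c1}\\
    &c\otimes e(q)\ge S(E,e)\otimes F(q)\quad\text{if }S(E,e)\otimes F(q)<e(q).
    \label{eq:c2}
  \end{align}
  Put $e'(q)=c\otimes e(q)$ for $q\in U$ and $e'(q)=e(q)$ otherwise.
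  Then $A\subseteq e'\subseteq e$. We show that $e'$ is a model.

  Take $E\Rightarrow F\in\Sigma$ and a variable $q$, and put $z=S(E,e)$.
  We need $S(E,e')\otimes F(q)\le e'(q)$. This is clear if $q\notin U$.
  In view of~\eqref{eq:c2}, the only remaining case is $q\in U$ and
  $z\otimes F(q)=e(q)$. In this case $S(E,A^n)<z$ for all $n$, as otherwise
  $A^{n+1}(q)\ge e(q)$. Since $E$ is finite and the $A^n$ increase, a single
  variable $p$ satisfies $E(p)\rightarrow A^n(p)<z$ for all $n$. Therefore
  \[
    A^n(p)<E(p)\otimes z\le e(p)\quad\text{for all }n.
  \]
  By Lemma~\ref{le:pavelka}, $e(p)=E(p)\otimes z$, and $p\in U$. So
  $e'(p)=E(p)\otimes c\otimes z$, which is positive by~\eqref{eq:c1}.
  As $E(p)$ is rational, \eqref{eq:cancel} gives $E(p)\rightarrow e'(p)=c\otimes z$.
  Hence $S(E,e')\otimes F(q)\le c\otimes z\otimes F(q)=e'(q)$, as needed.

  Since $e$ is the least model containing $A$, we have $e'=e$. Thus
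  $e(p)\otimes c=e(p)\otimes1>0$ for every $p\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
  (i) By Lemmas~\ref{le:cancel} and~\ref{le:limit}, $U$ is empty. Only finitely
  many variables change their values, so $[A]_\Sigma=A^n$ for some $n$.
  By~\eqref{eq:least} and Lemma~\ref{le:pavelka}, $c=S(B,A^n)$. This degree is
  rational, and $c\otimes B\subseteq A^n\in\mathcal{P}_A$. If $\LL$ is effective,
  we find $c$ by iterating until $A^n=A^{n+1}$.

  (ii) Let $\Sigma\models A\Rightarrow B$, that is, $B\subseteq e=[A]_\Sigma$.
  For $p\in U$, the degree $e(p)$ is irrational by Lemmas~\ref{le:pavelka}
  and~\ref{le:limit}, so $B(p)<e(p)$. Hence $B\subseteq A^n$ for some $n$, and
  $B\in\mathcal{P}_A$. The converse is soundness. If $\LL$ is effective, one can
  search for such an $n$.

  (iii) An evaluation $e$ satisfies $E\Rightarrow F$ iff $c\otimes E\subseteq e$
  implies $c\otimes F\subseteq e$ for every rational $c$. This condition is
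  arithmetical in the rational cuts of the values of $e$. Entailment adds one
  universal quantifier over $e$.
\end{proof}

We turn to the lower bounds, which are obtained in two steps. First we build
a t-norm from a map $g$ in such a way that applying $\rho$ means applying the
residual of $g$. Then we cut an interval into cells according to a computation,
and choose $g$ so that its residual moves points upward through the cells.

Put $t_k=\frac12+\frac1{k+2}$ and $J_k=(t_{k+1},t_k]$ for $k\ge0$. The intervals
$J_k$ partition $(\frac12,1]$. A \emph{frame} consists of maps
$\act\colon(0,1]^2\to(0,1]$ and $g\colon(0,1]\to(0,1]$, isotone and
left-continuous in each argument, such that for all $s,s',x\in(0,1]$:
\begin{itemize}
\item[(F1)] $1\act x=x$ and $(ss')\act x=s\act(s'\act x)$;
\item[(F2)] $g(s\act x)=s\act g(x)$ and $g(x)\le s\act x$;
\item[(F3)] $s\act t_k=t_{k+1}+s(t_k-t_{k+1})$ and $g(t_k)=t_{k+1}$ for $k\ge0$;
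\item[(F4)] $s\act\frac1n>\frac1{n+1}$ for $n\ge2$.
\end{itemize}
We extend the maps by $s\act0=g(0)=0$. By (F3), every $x>\frac12$ is uniquely of
the form $s\act t_k$. Let $f_0$ be the identity on $[0,1]$, let $f_1=g$, and put
\begin{align*}
  f_2(x)=\begin{cases}
    s\act t_{k+2},&\text{if }x=s\act t_k\text{ and }k\le1,\\
    s\act\frac1k,&\text{if }x=s\act t_k\text{ and }k\ge2,\\
    0,&\text{if }x\le\frac12.
  \end{cases}
\end{align*}
(The map $f_2$ is included for use in Section~\ref{sec:four}.)
Note that $g$ maps $J_k$ onto $J_{k+1}$. The map $f_2$ sends $J_0,J_1$ onto
$J_2,J_3$, and by (F4) it sends $J_k$ into $(\frac1{k+1},\frac1k]$ for $k\ge2$.
It follows that each $f_i$ is isotone and left-continuous, and that
\begin{align}
  f_i(s\act x)=s\act f_i(x),\qquad f_i(t_j)=f_j(t_i),\qquad
  f_{i+1}(x)\le s\act f_i(x) \label{eq:f}
\end{align}
whenever the indices are in $\{0,1,2\}$. Define a commutative operation on
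$[0,1]$ by
\begin{align*}
  (s\act t_i)*y=y*(s\act t_i)=s\act f_i(y)\quad(i\le2),\qquad
  x*y=0\quad(x,y\le t_3).
\end{align*}
The two equalities in~\eqref{eq:f} show that the definition is consistent and that
\begin{align}
  (s\act x)*y=s\act(x*y). \label{eq:hom}
\end{align}
The map $x\mapsto x*y$ is isotone and left-continuous. Indeed, for $y=s\act t_j$
with $j\le2$, it equals $s\act f_j(x)$. For $y\le t_3$, it vanishes on $[0,t_3]$
and has both properties on each of $J_2,J_1,J_0$, and the inequality
in~\eqref{eq:f} orders its values on these intervals.

Write $\lay{i}{x}=(i+x)/3$ for $i\in\{0,1,2\}$ and $x\in[0,1]$. The degrees
$\lay{i}{x}$ with $x>0$ form \emph{layer} $i$. The three layers partition $(0,1]$.
Define a commutative operation $\otimes$ by
\begin{align*}
  \lay2s\otimes\lay2{s'}&=\lay2{ss'},\\
  \lay2s\otimes\lay ix&=\lay i{s\act x}\qquad(i\le1),\\
  \lay1x\otimes\lay1y&=\lay0{x*y}
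\end{align*}
for $s,s',x,y\in(0,1]$, all other products being $0$.

\begin{lemma}\label{le:tnorm}
  For every frame, $\otimes$ is a left-continuous t-norm.
\end{lemma}
\begin{proof}
  The degree $1=\lay21$ is neutral. For associativity, take three non-zero factors.
  If at most one lies outside layer $2$, use (F1). If they are $\lay2s$, $\lay1x$,
  $\lay1y$, then every order of multiplication gives $\lay0{s\act(x*y)}$
  by~\eqref{eq:hom}. In all other cases, every order gives $0$.

  Multiplication by a fixed element of layer $i$ is isotone and left-continuous
  on each layer. It sends layer $j$ into layer $i+j-2$, with the value $0$ also
  allowed for $i=j=1$, and it sends layer $j$ to $0$ if $i+j<2$. Hence it is
  isotone on $[0,1]$. It is left-continuous because the layers are open on the left.
\end{proof}

For an isotone left-continuous $f\colon[0,1]\to[0,1]$ with $f(0)=0$, let
$f^\sharp(y)=\max\{z;\ f(z)\le y\}$. Thus $f(z)\le y$ iff $z\le f^\sharp(y)$.
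With $\bigvee\emptyset=0$, we also put
\begin{gather*}
  \lambda(s,y)=\max\{z;\ s\act z\le y\},\qquad
  \mu(x,y)=\textstyle\bigvee\{s\in(0,1];\ s\act x\le y\},\\
  x\backslash y=\max\{z;\ x*z\le y\}.
\end{gather*}
Suppose that the first argument of the residuum exceeds the second, and write
$0$ as $\lay00$. From the definition of $\otimes$ we read off, for $i\le1$,
\begin{equation}\label{eq:res}
\begin{aligned}
  \lay2s\rightarrow\lay2{s'}&=\lay2{s'/s},\quad&
  \lay2s\rightarrow\lay iy&=\lay i{\lambda(s,y)},\\
  \lay ix\rightarrow\lay iy&=\lay2{\mu(x,y)},\quad&
  \lay1x\rightarrow\lay0y&=\lay1{x\backslash y}.
\end{aligned}
\end{equation}
Call a map \emph{feasible} if it sends rationals to rationals in polynomial time.

\begin{lemma}\label{le:feasible}
  If $\act$, $g$, $g^\sharp$, $\lambda$, and $\mu$ are feasible, then so is the
  structure $\LL$ given by the frame.
\end{lemma}
\begin{proof}
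  The representation $s\act t_k$ of a rational $x>\frac12$ is found by arithmetic.
  So $f_2$, $*$, and $\otimes$ are feasible. By~\eqref{eq:res}, it remains to
  compute $x\backslash y$.

  Let $f$ be $f_2$ or a map $z\mapsto x*z$. Then $f(s\act t_k)=s\act f(t_k)$.
  Hence $J_k$ contains a solution of $f(z)\le y$ iff $\mu(f(t_k),y)>0$, and the
  largest solution in $J_k$ is then $\mu(f(t_k),y)\act t_k$. So it suffices to
  locate $f^\sharp(y)$ in one of at most three intervals $J_k$.

  We have $f_2^\sharp(0)=\frac12$. For $0<y\le\frac12$ and $k=\lfloor1/y\rfloor$,
  the value $f_2^\sharp(y)$ lies in $J_k\cup\{t_{k+1}\}$. For $y>\frac12$, it lies
  in $J_0\cup J_1\cup\{t_2\}$. Thus $f_2^\sharp$ is feasible. If $x=s\act t_i$ with
  $i\le2$, then $x\backslash y=f_i^\sharp(\lambda(s,y))$. If $x\le t_3$, then
  $x\backslash y$ lies in $J_0\cup J_1\cup J_2\cup\{t_3\}$.
\end{proof}

Put $a_i=\lay1{t_i}$, so that $a_0=2/3$, $a_1=11/18$, and $a_2=7/12$.
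By~\eqref{eq:res}, $a_j\otimes(a_i\rightarrow y/3)=f_j(f_i^\sharp(y))/3$ for
$y\in[0,1]$. Therefore, if $e(p)=y/3$ and $e(q)=y'/3$ with $y,y'\in[0,1]$, then
\begin{align}
  e\text{ satisfies }\sg{a_i}{p}\Rightarrow\sg{a_j}{q}
  \quad\text{iff}\quad f_j(f_i^\sharp(y))\le y'. \label{eq:rule}
\end{align}
In particular, $e$ satisfies $\rho$ iff $g^\sharp(y)\le y$.

For the second step, consider the increasing maps
\begin{align*}
  m_j(x)=1-\frac1{j+x}\qquad(j\ge2).
\end{align*}
The map $m_j$ sends $[0,1]$ onto $[1-\frac1j,1-\frac1{j+1}]$, which we call
\emph{child} $j$. We use four ways of dividing the unit interval into cells and
children:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
  label & cells & children\\\hline
  \textsf{pass} & $[0,1]$ & none\\
  \textsf{stop} & $[\frac1{j+1},\frac1j]$ for $j\ge1$ & none\\
  \textsf{two} & $[0,\frac12]$, $[\frac34,1]$ & $2,3$\\
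  \textsf{all} & $[0,\frac12]$ & every $j\ge2$
\end{tabular}
\end{center}
A \emph{plan} is a polynomial-time function that assigns a label $\pi(n,\sigma)$ to
each $n\ge2$ and each finite sequence $\sigma=j_1\cdots j_d$ of integers $j_i\ge2$,
all written in binary. It defines trees $T_n$. The root of $T_n$ is the empty
sequence, and the successors of a node $\sigma$ are the sequences $\sigma j$, where
$j$ is a child allowed by $\pi(n,\sigma)$. Let $\iota_n$ be the increasing affine
map of $[0,1]$ onto $[\frac1{n+1},\frac1n]$, and put
\begin{align*}
  M_{n,\sigma}=\iota_n\circ m_{j_1}\circ\cdots\circ m_{j_d}.
\end{align*}
The \emph{cells of the plan} are the images under $M_{n,\sigma}$ of the cells listed
for $\pi(n,\sigma)$, where $n\ge2$ and $\sigma\in T_n$. A \emph{barrier} is a point
of $(0,\frac12]$ that lies in $[l,r)$ for no cell $[l,r]$ of the plan. For example,
$\frac12$ is a barrier. A \emph{branch point} is a point that lies in
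$M_{n,\sigma}([0,1])$ for all $\sigma$ on some infinite branch of some $T_n$.

\begin{lemma}\label{le:plan}
  Every plan has the following properties.
  \begin{itemize}
  \item[\rm(a)] Each infinite branch has exactly one branch point. This point is
    irrational, and if it is a computable real, then the branch is computable.
  \item[\rm(b)] The intervals $[l,r)$ given by the cells are disjoint. The barriers in
    $[\frac1{n+1},\frac1n)$ are the branch points of $T_n$ and the points
    $M_{n,\sigma}(0)$ for nodes $\sigma\in T_n$ labeled \textup{\textsf{stop}}.
  \item[\rm(c)] The intervals $(l,r]$ are disjoint. If \textup{\textsf{all}} is not
    used, their union is $(0,\frac12]$ without the branch points.
  \item[\rm(d)] Given a rational $y$, one can find in polynomial time the cell with
    $y\in[l,r)$, or report that there is none. The same holds for $y\in(l,r]$.
  \end{itemize}
\end{lemma}
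\begin{proof}
  Remove the right endpoints from all intervals. For each label, the cells and
  children then partition $[0,1)$, except that \textsf{stop} omits $0$. If the left
  endpoints are removed instead, they partition $(0,1]$, except that \textsf{all}
  omits $1$.

  Fix one of the two conventions. To locate $y$, find the $n$ whose interval
  contains it, and start at the root of $T_n$ with $x=\iota_n^{-1}(y)$. While $x$
  lies in a child $j$ of the current node, move to that child and replace $x$ by
  $m_j^{-1}(x)$. This descent ends in a unique cell, ends at an omitted endpoint, or
  follows an infinite branch.

  If $u/v\in[0,1]$ is a reduced fraction, then so is
  \[
    m_j(u/v)=\frac{(j-1)v+u}{jv+u}.
  \]
  Thus a move to child $j$ divides the denominator of a rational $x$ by at least
  $j\ge2$. The descent of a rational therefore ends, at a node whose entries have
  product at most the initial denominator. The endpoints of the cell are obtained
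  by multiplying the integer matrices of the fractional linear maps involved.
  This proves~(d).

  The closed interval of a child lies in the interior of that of its parent.
  Hence the intervals along an infinite branch have a non-empty intersection, and
  each of its points follows the branch forever, in both conventions. The
  intersection is an interval without rationals, so it is one irrational point.
  If this point is computable, then its comparisons with rationals are decidable,
  and the descent computes the branch. This proves~(a). The three possible outcomes
  of the descent now give (b) and~(c).
\end{proof}

\begin{lemma}\label{le:frame}
  For every plan, there is a frame such that $\LL$ is feasible and, for
  $y\in(0,\frac12]$,
  \begin{align}
    g^\sharp(y)\le y\quad\text{iff}\quad y\text{ is a barrier}. \label{eq:barrier}
  \end{align}
  If the plan does not use \textup{\textsf{all}}, the frame can be chosen so that
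  $\LL$ is Pavelka complete. If, in addition, the trees $T_n$ are finite, this
  $\LL$ satisfies~\eqref{C}.
\end{lemma}
\begin{proof}
  Suppose first that \textsf{all} is not used. By a \emph{tile} we mean an interval
  $J_k$ or an interval $(l,r]$ given by a cell. By Lemma~\ref{le:plan}, the tiles
  partition $(0,1]$ without the branch points, so they cover its rationals.
  The left endpoint of a tile is a positive rational. It is therefore the right
  endpoint of another tile, called the \emph{predecessor}. For $x$ in a tile
  $(l,r]$, put
  \[
    s\act x=l+s(x-l).
  \]
  Let $g$ map each tile onto its predecessor by the increasing affine bijection.
  For a branch point $\xi$, put $s\act\xi=g(\xi)=\xi$.

  Conditions (F1)--(F3) are immediate. Condition (F4) holds because the tile of
  $\frac1n$ lies in $(\frac1{n+1},\frac1n]$. The value $s\act x$ is isotone and
  continuous in $s$. Both $s\act x$ and $g(x)$ are strictly increasing in $x$, since
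  nothing lies between a tile and its predecessor. They are left-continuous on
  tiles. Let $\xi$ be a branch point and $v\in(0,\xi)$ a rational. The tile of $v$
  ends strictly below $\xi$, so another tile $(l,r]$ lies between it and $\xi$.
  Then $s\act r\ge g(r)=l\ge v$, which proves left-continuity at $\xi$.
  We have defined a frame.

  For $y$ in a tile $(l,r]$, we have $\lambda(s,y)=\min\{r,\,l+(y-l)/s\}$ and
  \[
    g^\sharp(y)=\begin{cases}
      g^{-1}(y),&\text{if some tile has left endpoint }r,\\
      r,&\text{otherwise.}
    \end{cases}
  \]
  At a branch point, $g^\sharp(\xi)=\xi$. This gives~\eqref{eq:barrier}.
  For $x$ in a tile $(l,r]$, the value $\mu(x,y)$ is $(y-l)/(x-l)$ truncated to
  $[0,1]$. Also $\lambda(s,0)=g^\sharp(0)=0$ and $\mu(0,y)=1$.
  By Lemmas~\ref{le:plan}(d) and~\ref{le:feasible}, $\LL$ is feasible.

  We claim that $\lay2s$ is always cancellable, and that $\lay0x$ and $\lay1x$ are
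  cancellable when $x$ lies in a tile. Non-zero products of a fixed degree with
  elements of different layers lie in different layers, so we may consider one
  layer at a time. The maps $s'\mapsto ss'$, $z\mapsto s\act z$, and
  $s\mapsto s\act x$ are injective. It remains to see that $z\mapsto x*z$ is injective
  where it is non-zero. If $x=s\act t_i$ with $i\le2$, this map is
  $z\mapsto s\act f_i(z)$, and each $f_i$ is strictly increasing where it is non-zero.
  If $x\le t_3$, its non-zero values are $s\act f_i(x)$ at $z=s\act t_i$, $i\le2$.
  The non-zero points among $f_0(x),f_1(x),f_2(x)$ lie in distinct tiles, so the
  value determines $i$, and then $s$. This proves the claim.

  Thus all rational degrees are cancellable, and $\LL$ is Pavelka complete by
  Lemma~\ref{le:pavelka}. If the trees are finite, there are no branch points.
  Then all degrees are cancellable, and~\eqref{C} holds by Lemma~\ref{le:cancel}.

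  For an arbitrary plan, we keep these definitions for $x>\frac12$.
  For $x\le\frac12$, we put $s\act x=x$ and
  \[
    g(x)=\begin{cases}
      \max\{l,\,2x-r\},&\text{if }x\in[l,r)\text{ for a cell }[l,r],\\
      x,&\text{if }x\text{ is a barrier.}
    \end{cases}
  \]
  Now $g$ maps each $[l,r)$ isotonically onto itself. So it is an isotone surjection
  of $(0,\frac12]$, and hence continuous there. Conditions (F1)--(F4) are immediate.
  We have $g^\sharp(y)=(y+r)/2$ for $y\in[l,r)$ and $g^\sharp(y)=y$ for barriers,
  which gives~\eqref{eq:barrier}. For $y\le\frac12$, we have $\lambda(s,y)=y$.
  For $x\le\frac12$, the value $\mu(x,y)$ is $1$ if $x\le y$ and $0$ otherwise.
  The earlier formulas hold for the remaining arguments. Again, $\LL$ is feasible
  by Lemmas~\ref{le:plan}(d) and~\ref{le:feasible}.
\end{proof}

\begin{lemma}\label{le:entail}
  Let $\LL$ be obtained from a plan by Lemma~\ref{le:frame}, and let $n\ge2$.
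  There is a least barrier $\beta_n\ge\frac1{n+1}$, and the least model of
  $\{\rho\}$ containing $\sg{1/(3n+3)}{p}$ gives $p$ the value $\beta_n/3$.
  Moreover, $\{\rho\}\models\varphi_n$ iff $\beta_n\ge\frac1n$ iff $T_n$ has neither
  an infinite branch nor a node labeled \textup{\textsf{stop}}.
\end{lemma}
\begin{proof}
  By~\eqref{eq:rule} and~\eqref{eq:barrier}, an evaluation with $e(p)=y/3$ and
  $0<y\le\frac12$ satisfies $\rho$ iff $y$ is a barrier. Since $\frac12$ is
  a barrier, the least model is of this form, and the first assertion follows.
  The second follows from~\eqref{eq:least} and Lemma~\ref{le:plan}(a),(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  The ``only if'' parts follow from Theorem~\ref{th:upper}. For the converses, we
  describe plans and apply Lemmas~\ref{le:frame} and~\ref{le:entail}.
  Let $\sigma=j_1\cdots j_d$. Each plan below simulates fixed machines for $d$ steps,
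  so it takes polynomial time.

  (i) Fix a machine deciding $X$. Let $\pi(n,\sigma)$ be \textsf{pass} if it accepts
  $n$ within $d$ steps, \textsf{stop} if it rejects $n$ within $d$ steps, and
  \textsf{two} otherwise. Each $T_n$ is finite, and it has a node labeled
  \textsf{stop} iff $n\notin X$.

  (ii) Fix a machine that halts exactly on $X$. Fix also enumerations of two disjoint
  c.e.\ sets $P,Q$ of positive integers that no decidable set
  separates~\cite{Rog}. Let $\pi(n,\sigma)$ be \textsf{pass} if one of the following
  happens within $d$ steps:
  \begin{itemize}
  \item[--] the machine halts on $n$;
  \item[--] some $i\le d$ with $j_i=3$ is enumerated into $P$;
  \item[--] some $i\le d$ with $j_i=2$ is enumerated into $Q$.
  \end{itemize}
  Otherwise let it be \textsf{two}. If $n\in X$, then $T_n$ is finite. If $n\notin X$,
  its infinite branches are the sequences over $\{2,3\}$ with $j_i=2$ on $P$ and
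  $j_i=3$ on $Q$. Such sequences exist, and none of them is computable.

  (iii) Fix an oracle machine for $X$ as in Section~\ref{sec:prelim}. Let
  $\pi(n,\sigma)$ be \textsf{pass} if it halts on $n$ within $d$ steps, consulting
  only the finite oracle $j_1-2,\ldots,j_d-2$. Otherwise let it be \textsf{all}.
  The infinite branches of $T_n$ correspond to the oracles with which the machine
  does not halt on $n$. So there is none iff $n\in X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:examples}]
  (i) By diagonalization, there is a decidable $X$ such that $n\in X$ cannot be
  decided in $O(T(n))$ steps. Apply Theorem~\ref{th:main}(i).

  (ii) Use the second plan above for a complete c.e.\ set $X$. By
  Theorem~\ref{th:upper}(ii), provability from $\{\rho\}$ is c.e., and
  $\{\rho\}\vdash\varphi_n$ iff $n\in X$. For $n\notin X$, the barrier $\beta_n$ is
  a branch point of $T_n$, so it is noncomputable by Lemma~\ref{le:plan}(a).
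  Pavelka completeness and~\eqref{eq:least} give
  \[
    \bigl|\sg{1/(3n+3)}{p}\Rightarrow\sg{1}{p}\bigr|_{\{\rho\}}=\beta_n/3.
  \]

  (iii) Apply Theorem~\ref{th:main}(iii) to a $\Pi^1_1$-complete set, and use
  Theorem~\ref{th:upper}(iii). If provability in a calculus is c.e., then the set of
  formulas with provability degree $1$ is $\Pi^0_2$. No $\Pi^1_1$-complete set is
  arithmetical.
\end{proof}

\section{Theories with Four Constants}\label{sec:four}
The formulas $\varphi_n$ use infinitely many constants. One might therefore suspect
that the hardness comes from the names of the degrees, and disappears in a better
isomorphic copy of $\LL$. We now show that four constants suffice if the theory is
allowed to vary.

For $n\ge2$, let $\Sigma_n$ consist of $\rho$ and the formulas
\begin{align*}
  \sg{a_0}{q_k}&\Rightarrow\sg{a_1}{q_{k+1}}\quad(0\le k\le n),&
  \sg{a_0}{q_{n+1}}&\Rightarrow\sg{a_2}{p},\\
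  \sg{a_1}{q'_{k+1}}&\Rightarrow\sg{a_0}{q'_k}\quad(0\le k<n),&
  \sg{a_2}{p}&\Rightarrow\sg{a_0}{q'_n}.
\end{align*}
Let $\psi$ be $\sg{1/3}{q_0}\Rightarrow\sg{1/3}{q'_0}$. The theory has $2n+4$ formulas,
and the only non-zero degrees in $\Sigma_n$ and $\psi$ are $1/3$, $7/12$, $11/18$,
and $2/3$.

\begin{theorem}\label{th:four}
  Let $\LL$ be a structure constructed for $X$ in the proof of
  Theorem~\ref{th:main}. Then $\Sigma_n\models\psi$ iff $n\in X$. Consequently, if an
  isomorphism of\/ $\LL$ onto another structure $\LL'$ maps the four constants to
  rationals, then the question whether $n\in X$ reduces to $\Ent(\LL')$ in time
  polynomial in the value of $n$.
\end{theorem}
\begin{proof}
  By~\eqref{eq:rule}, the evaluation with constant value $1/3$ is a model of
  $\Sigma_n$. So the least model containing $\sg{1/3}{q_0}$ is $y/3$ for some
  evaluation $y$. Again by~\eqref{eq:rule}, $y$ is the least solution of $y(q_0)=1$ and
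  \begin{gather*}
    g(y(q_k))\le y(q_{k+1}),\qquad f_2(y(q_{n+1}))\le y(p),\qquad
    g^\sharp(y(p))\le y(p),\\
    f_2^\sharp(y(p))\le y(q'_n),\qquad g^\sharp(y(q'_{k+1}))\le y(q'_k).
  \end{gather*}
  Solving these in order, we obtain $y(q_k)=t_k$. Since
  $f_2(t_{n+1})=\frac1{n+1}$, we then get $y(p)=\beta_n$, and finally
  $y(q'_0)=(g^\sharp)^n(f_2^\sharp(\beta_n))$. By adjointness, $y(q'_0)=1$ iff
  \[
    \beta_n\ge f_2(g^n(1))=f_2(t_n)=\tfrac1n.
  \]
  By Lemma~\ref{le:entail}, this holds iff $n\in X$. The reduction for $\LL'$ replaces
  the four constants by their images.
\end{proof}

\begin{remark}
  Our examples can be placed arbitrarily close to the product t-norm. For a rational
  $\varepsilon\in(0,1)$, transport $\LL$ along the increasing bijection of $[0,1]$
  that sends $2/3$ to $\varepsilon$ and is affine on both sides of $2/3$. This
  preserves feasibility, Pavelka completeness, and~\eqref{C}. It also preserves
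  $\Ent(\LL)$ up to polynomial-time reductions. For $u,v>\varepsilon$, the new t-norm
  equals $uv+\varepsilon(1-u)(1-v)/(1-\varepsilon)$. Otherwise, both it and $uv$ lie
  in $[0,\varepsilon]$. So it differs from the product by at most $\varepsilon$.
\end{remark}

\subsubsection*{Conclusion}
For finite theories and operations computable on the rationals, continuity of the
residuum in its second argument is enough to make RFAL decidable. No common
computable time bound can be added, even when the operations take polynomial time.
Pavelka completeness alone guarantees that entailment is c.e., and without it the
bound is $\Pi^1_1$. Each of the three bounds is shown to be exact by one rule in one
variable, over suitable discontinuous t-norms.

\end{document}
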